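# The Worth of a Coarse Solver: Sharp rates for aggregating randomized Gaussian process PDE solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourdais and Owhadi observed that the best pointwise linear aggregate of many coarse Gaussian process (GP) solvers can be far more accurate than any one of them. We ask how the aggregate of $n$ independent solvers, each using $m$ random measurements, compares with one solver given all $nm$ measurements. We determine its expected mean squared error up to constant factors, for $m$ above a constant and a correctly specified prior, in two settings.

The first is a linear PDE tested against white noise, in any dimension. The prior has eigenvalues of order $k^{-\beta}$ with $\beta>1$, and the target is square integrable with infinitely many nonzero modes. The second is collocation at Poisson points for the one-dimensional Laplace equation with a Brownian bridge source. There $\beta=2$, and our lower bound requires $n\le e^{cm}$.

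In both settings, the error for $n\ge m^2$ is of order $n^{-\beta}$, against $(nm)^{-\beta}$ for the pooled solver. Each solver is then worth a constant number of measurements, however many it used. For collocation the error has four regimes, including a plateau for $m^{3/2}\le n\le m^2$. Averaging is rate-optimal for $n\le m$, while convex weights computed from the designs cannot pass below order $m^{-2\beta}$ for $n\le e^{cm}$.

## 1 Introduction

A cheap PDE solver can be run many times with different discretizations, and each run is a model of the same solution. Bourdais and Owhadi [1] treat such models as black boxes and combine their outputs point by point. In their Appendix B, the models are 100 low-fidelity GP solvers of the Laplace equation [2], built on different collocation points. All covariances are known, so the best linear aggregate can be computed exactly. It is close to the true solution, although the individual solvers are not, and it clearly beats their average.

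This experiment raises a quantitative question: **how many collocation points is the aggregate worth?** With $n$ solvers of $m$ points each, the answer lies between $m$ and $nm$. We find that it depends on how $n$ compares with $m$ and with $m^2$, and that it eventually stops depending on $m$.

**Related work.** For GP submodels, the best linear aggregate is the nested kriging predictor of Rullière et al. [3]. Bachoc et al. [4] prove its consistency for predicting the observed process. They also show that aggregates based only on variances can be inconsistent. Their consistency argument uses the observation nearest to the prediction point. It does not apply to a PDE solver, which observes the source term and predicts an integral of it, and their error bounds give no rate in $n$ and $m$.

More is known about fixed weights. Arlot and Genuer [5] show that averaging random one-dimensional partitions can square the approximation error, and Proposition 3 below is a counterpart of this for arbitrary convex weights. Averages of sketched or random feature estimators are studied in [6, 7]. Liu and Schäfer [8] reduce their bias by extrapolating in the sketch size. Bach [9] relates the error of optimally reweighted random vectors to the spectrum of their second moment operator. We know of no earlier sharp rate for optimally weighted PDE solvers.

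Our upper bound adapts the residual recursion used for randomly pivoted Cholesky [10]. Our Gaussian matrix estimates use the head and tail splitting of [11, 12].

**Contributions.**

- **A sharp rate in any dimension.** For white noise test functions and polynomial spectral decay, Theorem 1 gives the order of the error for every $n$, as an explicit function of the target.
- **A sharp rate for collocation.** For Poisson points and a Brownian bridge source in one dimension, Theorem 2 gives the order $\frac1{nm(n+m)}+\frac1{(n+m^2)^2}$, with the lower bound valid for $n\le e^{cm}$.
- **What the weights must do.** In both settings, requiring the weights to sum to one costs at most a constant factor. Requiring them to be nonnegative costs an unbounded factor when $m^2\ll n\le e^{cm}$.

Section 2 defines the aggregates, Section 3 states the results, and Section 4 treats the Laplace equation in the plane. The proofs are in the appendices.

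## 2 The minimal error aggregation of GP solvers

### 2.1 Solvers and aggregates

Let $f$ be a centered Gaussian source term in $L^2(\Omega)$. Its covariance $K$ has an orthonormal eigenbasis $(e_k)$ and nonincreasing eigenvalues
$$\sigma_k\asymp k^{-\beta},\qquad \beta>1.$$
The target is
$$Y=\langle\gamma,f\rangle_{L^2},\qquad \gamma=\sum_k\gamma_ke_k\in L^2(\Omega).$$
The main example is $Y=u(x)$, where $-\Delta u=f$ with zero boundary values in dimension at most three. Then $\gamma$ is the Green's function with pole $x$.

A *design* is a finite family of linear measurements of $f$. The corresponding GP solver returns $M=\mathbb E[Y\mid\text{measurements}]$. We draw $n$ i.i.d. designs independently of $f$, and obtain models $M_1,\dots,M_n$. Given the designs, define
$$R_E=\min_{\alpha\in\mathbb R^n}\mathbb E_f\Big(Y-\sum_i\alpha_iM_i\Big)^2 .$$
Define $R_V$ in the same way under the constraint $\sum_i\alpha_i=1$, and $R_+$ under the further constraint $\alpha\ge0$. Thus $R_E\le R_V\le R_+$.

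The first two are the risks of the Minimal Error Aggregate (MEA) and the Minimal Variance Aggregate (MVA) of [1]. Given the designs, all variables are jointly Gaussian. Hence no measurable function of $M_1,\dots,M_n$ and the designs has risk below $R_E$.

From now on, $\mathbb E$ denotes expectation over the designs. The constants $c,C,m_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and $\gamma$. We write
$$\rho=\frac{(n+m)^{1-\beta}}{nm}.$$

### 2.2 Solvers as projections

Identify Gaussian variables that are linear in $f$ with vectors of its Cameron–Martin space $\mathcal H$. Then $\|Y\|^2=\mathbb E_fY^2$, and we write $Y(\phi)=\langle Y,\phi\rangle$ for $\phi\in\mathcal H$. A solver is $M=PY$ for a random orthogonal projection $P$. Set
$$\ell=Y-M,\qquad \bar M=\mathbb EM,\qquad b=\mathbb E\ell,\qquad \Sigma(\phi)=\operatorname{Var}M(\phi).$$
Since $P$ is a projection,
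$$\langle\ell,Y\rangle=\|\ell\|^2. \tag{1}$$
All solvers therefore err on the same side in the direction $Y$.

## 3 The accuracy of the aggregate

### 3.1 A theorem for random test functions

Suppose that each solver enforces the PDE weakly against $m$ independent white noises. That is, it observes $\sum_kG_{kj}\langle f,e_k\rangle$ for $j=1,\dots,m$, where the $G_{kj}$ are independent standard normal variables.

**Theorem 1.** *Assume that infinitely many $\gamma_k$ are nonzero. For all $m\ge m_0$ and $n\ge1$,*
$$\mathbb ER_E\;\asymp\;\mathbb ER_V\;\asymp\;\frac{(n+m)^{1-\beta}}{nm}+\sum_{k\ge1}\frac{\gamma_k^2}{(k+m^2/k+n)^{\beta}}. \tag{2}$$

For $n=1$, the right side is of order $m^{-\beta}$. The pooled solver therefore has risk of order $(nm)^{-\beta}$.

For $n\ge m^2$, the right side is of order $n^{-\beta}$, with constants independent of $m$. Indeed, it is at most $Cn^{-\beta}$, and the first nonzero term of the sum is at least $cn^{-\beta}$. The aggregate is then as accurate as a single solver with a constant multiple of $n$ measurements.

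If $\sum_kk^\beta\gamma_k^2<\infty$, then (2) reduces to $\rho+(n+m^2)^{-\beta}$.

### 3.2 A theorem for random collocation

Now let $-u''=f$ on $(0,1)$, with $u(0)=u(1)=0$. Let $f$ be a Brownian bridge, so that $\beta=2$, and let $Y=u(x)$ for a fixed $x\in(0,1)$. Each solver enforces the equation at the points of a Poisson process of integer intensity $m$.

**Theorem 2.** *For all $m\ge m_0$ and $1\le n\le e^{cm}$,*
$$\mathbb ER_E\;\asymp\;\mathbb ER_V\;\asymp\;\frac1{nm(n+m)}+\frac1{(n+m^2)^2}. \tag{3}$$
*The upper bound holds for every $n$.*

One solver with $N$ points has risk of order $N^{-2}$. This converts (3) into an equivalent number of points.

| Number of solvers | Order of the risk | Equivalent number of points |
|---|---|---|
| $n\le m$ | $1/(nm^2)$ | $m\sqrt n$ |
| $m\le n\le m^{3/2}$ | $1/(n^2m)$ | $n\sqrt m$ |
| $m^{3/2}\le n\le m^2$ | $1/m^4$ | $m^2$ |
| $m^2\le n\le e^{cm}$ | $1/n^2$ | $n$ |

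The following reading of the table is only intuition. Weights of size $1/n$ first average the errors, and beyond $n=m$ they start to cancel them. This continues until the shared bias dominates. The bias varies between solvers by a relative amount of only $m^{-1/2}$. Removing it therefore takes weights of size $\sqrt m/n$, which turns the error $\rho$ into $m\rho\asymp n^{-2}$.

**Remark.** The loss relative to pooling comes from solving the equation. If the target were $f(x)$, the solver owning the nearest point would already have risk of order $1/(nm)$, as the pooled solver does.

### 3.3 Averages and softmax weights

**Proposition 3.** *In the setting of either theorem, let $m\ge m_0$.*

1. *If $n\le m$, the equal-weight average has expected risk of order $\mathbb ER_E$.*
2. *If $n\le e^{cm}$, then $\mathbb ER_+\gtrsim m^{-2\beta}$.*

Knowing the correlations can thus improve the rate only when the solvers outnumber the measurements of one solver. The second statement covers the softmax weights of [1] when they are computed from the exact error variances. For $m^2\le n\le e^{cm}$, these weights lose a factor of at least $c(n/m^2)^\beta$ against the MVA.

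## 4 The Laplace equation in the plane

Let $\Omega\subset\mathbb R^2$ be smooth and bounded, with Dirichlet eigenvalues $\mu_k\asymp k$. Take $K=(-\Delta)^{-\beta}$ and $Y=u(x)$ at an interior point, and use the solvers of Theorem 1. Then $\gamma_k=e_k(x)/\mu_k$.

Carleman's local Weyl law [13] states that $\sum_{\mu_k\le t}e_k(x)^2\sim t/4\pi$. Hence $\sum_{k>j}\gamma_k^2\asymp1/j$, and Theorem 1 gives
$$\mathbb ER_E\asymp\mathbb ER_V\asymp\begin{cases}m^{-\beta}/n,& n\le m,\\ n^{1-\beta}/m^2,& m\le n\le m^2,\\ n^{-\beta},& n\ge m^2.\end{cases}$$

To see the middle case, split the sum in (2) at $j=m^2/n$. By dyadic summation, the terms $k\le j$ contribute $O(m^{-2\beta}j^{\beta-1})=O(n^{-\beta}/j)$. The remaining terms contribute $O(n^{-\beta}/j)$, and those with $j<k\le Cj$ attain this order. For $n\le m$, the same splitting at $j=m$ bounds the sum by $Cm^{-\beta-1}\lesssim\rho$.

## 5 Discussion

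In both settings, optimal aggregation goes well beyond averaging but recovers only part of what pooling provides. For large $n$, a solver that reports one number contributes about as much as one measurement.

The results have three limits.

- They concern pointwise aggregation with exact covariances. A learned aggregator that also sees $f$ or the entire solution fields, as in the operator learning experiments of [1], is not subject to our lower bounds.
- For collocation, we treat only dimension one and a Brownian prior. Lemmas 4 and 5 below do not depend on dimension, but we have not verified their hypotheses for smoother priors, where nearby points can receive very large weights.
- The GP experiment of [1] uses a radial basis function kernel. Super-polynomial spectra, such as that of the Gaussian kernel, are not covered.

## A Two bounds for independent models

### A.1 An upper bound on the MVA

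Let $\zeta=\ell-\ell'$, where $\ell'$ is an independent copy of $\ell$. For a positive semidefinite operator $S$ on $\mathcal H$ and a real number $D\ge m$, put
$$S(\phi)=\langle\phi,S\phi\rangle,\qquad B_D=(I+mD^\beta S)^{-1},\qquad T_D=\langle\zeta,B_D\zeta\rangle .$$
We use the convention $0/0=0$ and the identity
$$\langle y,B_Dy\rangle=\sup_\phi\frac{y(\phi)^2}{\|\phi\|^2+mD^\beta S(\phi)}. \tag{4}$$

**Lemma 4.** *Suppose that $\|S\|\lesssim m^{-\beta-1}$ and that, for all $D\ge m$ and $\phi\in\mathcal H$,*
$$\mathbb ET_D\lesssim\frac{D^{1-\beta}}m,\qquad \mathbb E\frac{\zeta(\phi)^2}{T_D}\ge c\,mD^{\beta-1}S(\phi). \tag{5}$$
*Then $\mathbb ER_V\lesssim\rho+\langle b,B_{n+m}b\rangle$. For $n\le m$, the equal-weight average satisfies the same bound.*

*Proof.* Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and put
$$F_t(y)=\mathbb E\operatorname{dist}\big(y,\operatorname{span}(\zeta_1,\dots,\zeta_t)\big)^2.$$
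We claim that $F_t(y)\le C_0\langle y,B_{m+c_0t}\,y\rangle$ for all $y$, with suitable constants $C_0$ and $c_0$. The bound on $\|S\|$ gives the case $t=0$.

Assume the claim for $t$, and write $D=m+c_0t$ and $B=B_D$. Subtract from $y$ the multiple of $\zeta_{t+1}$ that minimizes the $B$-norm. The remainder is independent of $\zeta_1,\dots,\zeta_t$, so
$$\frac{F_{t+1}(y)}{C_0}\le\langle y,By\rangle-\mathbb E\frac{\zeta(By)^2}{T_D}\le\big\langle y,(B-c\,mD^{\beta-1}BSB)y\big\rangle .$$
The operators commute, and $1-z\le(1+z)^{-1}$ for $z\ge0$. The last operator is therefore at most
$$\big(I+m(D^\beta+cD^{\beta-1})S\big)^{-1}.$$
For small $c_0$, we have $(D+c_0)^\beta\le D^\beta+cD^{\beta-1}$ for all $D\ge1$. This proves the claim.

Use $2t$ of the solvers to form $\zeta_1,\dots,\zeta_t$, and let $y$ be the average error of the others. Every vector in $y+\operatorname{span}(\zeta_1,\dots,\zeta_t)$ is the error of an aggregate whose weights sum to one. Hence, with $D=m+c_0t$,
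$$\mathbb ER_V\le C_0\Big(\langle b,B_Db\rangle+\frac{\mathbb ET_D}{2(n-2t)}\Big).$$
Take $t=\lfloor n/4\rfloor$, so that $D\asymp n+m$. If $n\le m$, then $t=0$ also gives $D\asymp n+m$, and this choice is the average. ∎

### A.2 A lower bound on the MEA

**Lemma 5.** *Let $D=n+m$. Let $V\subset\mathcal H$ be a finite-dimensional subspace with a second Euclidean norm $|\cdot|$ such that*
$$\|\chi\|^2\lesssim D^\beta|\chi|^2,\qquad\Sigma(\chi)\lesssim|\chi|^2/m\qquad(\chi\in V). \tag{6}$$
*For a subspace $W\subset V$, put $\Delta_W=\max\{M(\chi):\chi\in W,\ |\chi|\le1\}$. Suppose there is $\tau\ge0$ such that, for every $W$ of codimension at most $n+1$ and every $\phi\in\mathcal H$,*
$$\mathbb P(\Delta_W\le\tau)\le\frac1{4n},\qquad\mathbb E\Big[\mathbf 1_{\Delta_W>\tau}\frac{M(\phi)^2}{\Delta_W^2}\Big]\lesssim\frac mD\,\mathbb EM(\phi)^2. \tag{7}$$
*Then $\mathbb ER_E\gtrsim\rho$. Moreover,*
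$$\mathbb ER_E\gtrsim\frac{b(\phi)^2}{\|\phi\|^2+mD^\beta\Sigma(\phi)}\qquad\text{whenever }\bar M(\phi)=0. \tag{8}$$

*Proof.* Fix $\phi$ and let $a=\mathbb EM(\phi)^2$. We correct $\phi$ so that it annihilates the solvers one at a time.

Start from $\chi_0=0$ and $W_1=\{\chi\in V:Y(\chi)=\bar M(\chi)=0\}$. At step $i$, let $v_i$ maximize $M_i$ over the unit ball of $W_i$, and let $\Delta_i$ be the maximum. Stop if $\Delta_i\le\tau$. Otherwise set
$$\chi_i=\chi_{i-1}-\frac{M_i(\phi+\chi_{i-1})}{\Delta_i}\,v_i,\qquad W_{i+1}=W_i\cap\ker M_i .$$
The space $W_i$ has codimension at most $i+1$. The vector $v_i$ is orthogonal to $W_{i+1}$ for $|\cdot|$, so the $v_i$ are orthonormal. By construction, $M_j(\phi+\chi_i)=0$ for all $j\le i$.

Let $z_i$ be the expectation of $|\chi_i|^2$ times the indicator that steps $1,\dots,i$ succeed. The model $M_i$ is independent of $(W_i,\chi_{i-1})$. Also, $\mathbb EM(\chi)^2=\Sigma(\chi)$ for $\chi\in W_1$. Thus (6) and (7) give
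$$z_i\le z_{i-1}+C\frac mD\Big(a+\frac{z_{i-1}}m\Big).$$
Since $n\le D$, it follows that $z_n\lesssim nma/D$.

All steps succeed with probability at least $3/4$. By (6) and Markov's inequality, with probability at least $1/2$ they succeed and $\|\chi_n\|^2\lesssim a/\rho$. In that case $\phi+\chi_n$ is orthogonal to every $M_i$, and $Y(\phi+\chi_n)=Y(\phi)$. Therefore
$$\mathbb ER_E\gtrsim\frac{Y(\phi)^2}{\|\phi\|^2+a/\rho}.$$

Taking $\phi=Y$ gives $\mathbb ER_E\gtrsim\rho$, because $0\le M(Y)\le\|Y\|^2$. If $\bar M(\phi)=0$, then $Y(\phi)=b(\phi)$ and $a=\Sigma(\phi)$. Since $1/\rho\le mD^\beta$, this gives (8). ∎

## B Proof of Theorem 1

Use the orthonormal basis $\sigma_k^{-1/2}\langle f,e_k\rangle$ of $\mathcal H$, and denote its vectors by $\delta_k$. Then $K$ is diagonal and $Y=K^{1/2}\gamma$. The measurements are the columns of $Z=K^{1/2}G$, so
$$P=ZZ^+,\qquad Z^+=(Z^TZ)^{-1}Z^T.$$
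Put $\kappa=m^{-\beta}$, and let $S$ be diagonal with entries
$$s_k=\frac{\kappa^2\sigma_k}{m(\sigma_k+\kappa)^2}\asymp\frac{(k+m^2/k)^{-\beta}}m .$$

Write $U\prec a$ if $\|U\|_{L^p}\le C_pa$ for each fixed $p$ and all $m\ge m_0(p)$. Such bounds multiply by Hölder's inequality, and we use only finitely many values of $p$.

We need two standard facts [11, Section 10 and Appendix A].

- If $\Gamma$ is an $N\times N'$ standard Gaussian matrix with $N\ge2N'\ge4$, then
$$\mathbb P\big(s_{\min}(\Gamma)\le\sqrt N/(2et)\big)\le t^{-N/2}\qquad(t\ge1). \tag{9}$$
- For a deterministic Hilbert–Schmidt operator $A$, we have $\|AG\|\prec\|A\|_F+\sqrt m\|A\|$.

### B.1 Fluctuations of one solver

Call the indices $k\le m/2$ the head and the others the tail. Subscripts $h$ and $t$ denote the corresponding rows, padded with zeros. The two facts give
$$\|G_h^+\|\prec m^{-1/2},\qquad\|Z_t\|\prec\sqrt{m\kappa},\qquad\|Z^+\|\prec(m\kappa)^{-1/2}.$$
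Here $G_h^+$ is the pseudoinverse, and the last bound uses the first $2m$ rows of $Z$.

If $\psi$ is supported on the head, then $K^{1/2}\psi=(Z-Z_t)G_h^+\psi$. On the tail, $K^{1/2}$ has norm $O(\sqrt\kappa)$. Consequently
$$\|Z^+K^{1/2}\|\prec m^{-1/2},\qquad\|(I-P)K^{1/2}\|\prec\sqrt\kappa. \tag{10}$$

Fix $\phi$ and put $[\phi]=\sqrt{mS(\phi)}/\kappa$. Write $\phi=K^{1/2}\psi+\phi_t$, with $\psi$ supported on the head. Then
$$\|\psi\|\lesssim[\phi],\qquad\|K^{1/2}\phi_t\|\lesssim\kappa[\phi],\qquad\|Z^T\phi_t\|\prec\sqrt m\,\kappa[\phi].$$
Using $P=(Z^+)^TZ^T$ and (10), we obtain
$$\|Z^+\phi\|\le\|Z^+K^{1/2}\|\,\|\psi\|+\|Z^+\|^2\|Z^T\phi_t\|\prec m^{-1/2}[\phi],$$
$$\|K^{1/2}(I-P)\phi\|\le\|(I-P)K^{1/2}\|^2\|\psi\|+\|K^{1/2}\phi_t\|+\|Z^+K^{1/2}\|\,\|Z^T\phi_t\|\prec\kappa[\phi].$$

The gradient of $M(\phi)=\langle\phi,PY\rangle$ with respect to $G$ is
$$K^{1/2}(I-P)\phi\,(Z^+Y)^T+K^{1/2}(I-P)Y\,(Z^+\phi)^T .$$
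Since $[Y]\le\|\gamma\|_{L^2}$, its Frobenius norm is $\prec\sqrt{S(\phi)}$.

We apply the Gaussian inequality $\|F-\mathbb EF\|_{L^4}\le C\big\|\,\|\nabla F\|_F\big\|_{L^4}$ [14]. Its proof differentiates along $G\cos t+G'\sin t$ for an independent copy $G'$. This path almost surely has full column rank throughout, so the proof applies here. It gives
$$\|M(\phi)-\bar M(\phi)\|_{L^4}^2\lesssim S(\phi). \tag{11}$$

### B.2 The bias and the covariance

Changing the signs of rows of $G$ shows that $\mathbb EP$ is diagonal. It also shows that, for $i\ne j$, we have $\mathbb E[P_{ij}P_{kl}]=0$ unless $\{k,l\}=\{i,j\}$. In particular, $b_k=q_kY_k$ with $q_k=1-\mathbb EP_{kk}$.

Fix $i\ne j$. Let $Z_-$ be $Z$ without rows $i$ and $j$, and put $H=(Z_-^TZ_-)^{-1}$. With probability at least $1/2$,
$$\|H\|\lesssim\frac1{m\kappa},\qquad\|H\|_F^2\gtrsim\frac1{m\kappa^2}.$$
The first bound follows from (9). For the second, the head rows have rank at most $m/2$. So at least $m/2$ eigenvalues of $H^{-1}$ are at most $\|Z_t\|^2$.

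Let $A$ consist of rows $i$ and $j$ of $Z$, and put $N=AHA^T$. By the Woodbury identity, the corresponding $2\times2$ block of $P$ is $I-(I+N)^{-1}$. Hence
$$|P_{ij}|\ge\frac{|N_{ij}|}{(1+N_{ii})(1+N_{jj})},\qquad1-P_{ii}\ge\frac1{1+N_{ii}} .$$

Condition on $H$ satisfying the two bounds. Then $N_{ij}$ is a Gaussian bilinear form with variance $\sigma_i\sigma_j\|H\|_F^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have simultaneously
$$N_{ij}^2\gtrsim\frac{\sigma_i\sigma_j}{m\kappa^2},\qquad N_{ii}\lesssim\frac{\sigma_i}\kappa,\qquad N_{jj}\lesssim\frac{\sigma_j}\kappa .$$
Moreover, (10) gives $q_i\le\min(1,C\kappa/\sigma_i)$. We conclude that
$$q_i\asymp\frac\kappa{\sigma_i+\kappa},\qquad b_i^2\asymp ms_i\gamma_i^2,\qquad\mathbb EP_{ij}^2\gtrsim\frac{s_i\sigma_j}{(\sigma_j+\kappa)^2}. \tag{12}$$

Put $x_i=\sqrt{s_i}\,\phi_i$ and $y_i=\gamma_i\sigma_i/(\sigma_i+\kappa)$. Bessel's inequality for the centered orthogonal family $(P_{ij})_{i<j}$ gives
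$$\Sigma(\phi)\ge\sum_{i<j}(\phi_iY_j+\phi_jY_i)^2\,\mathbb EP_{ij}^2\gtrsim\sum_{i<j}(x_iy_j+x_jy_i)^2 .$$

Fix three indices at which $\gamma$ is nonzero, so that $|y_i|\asymp1$ there. The three linear forms indexed by their pairs have determinant equal, up to sign, to twice the product of these three $y_i$. They therefore control the three corresponding $x_i^2$.

If $i$ is one of these indices, then every other $j$ satisfies
$$x_j^2\lesssim(x_iy_j+x_jy_i)^2+x_i^2y_j^2,$$
and $\sum_jy_j^2\le\|\gamma\|_{L^2}^2$. Summing over $j$ and using (11), we get
$$\Sigma(\phi)\asymp S(\phi). \tag{13}$$

### B.3 The upper bound

We have $\|S\|\le\kappa/m$. Put $w_k=(1+mD^\beta s_k)^{-1}$. By (11),
$$\|T_D\|_{L^2}\le\sum_kw_k\|\zeta_k\|_{L^4}^2\lesssim\frac1m\sum_k\min(\sigma_k,D^{-\beta})\lesssim\frac{D^{1-\beta}}m .$$
By the Cauchy–Schwarz inequality, (11) and (13),
$$\mathbb E\frac{\zeta(\phi)^2}{T_D}\ge\frac{(\mathbb E\zeta(\phi)^2)^2}{\mathbb E[\zeta(\phi)^2T_D]}\gtrsim mD^{\beta-1}S(\phi).$$
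So Lemma 4 applies. For $D=n+m$, (12) gives
$$w_kb_k^2\asymp\gamma_k^2\min(ms_k,D^{-\beta})\asymp\gamma_k^2(k+m^2/k+n)^{-\beta}. \tag{14}$$
This proves the upper bound in (2).

### B.4 The lower bound

Let $D=n+m$. Let $V$ be spanned by the first $4D$ coordinates, with $|\chi|=\|K^{1/2}\chi\|$. Then (6) follows from (13) and $s_k\le\sigma_k/m$.

Put $\theta=Z^+Y$, so that $M(\chi)=\langle K^{1/2}\chi,G\theta\rangle$. If $W$ has codimension at most $n+1$, then $\dim W\ge3D$. Thus
$$\Delta_W\ge s_{\min}(\Gamma)\,\|\theta\|$$
for a standard Gaussian matrix $\Gamma$ of size $\dim W\times m$.

Next, $\|\theta\|\ge\|Z^TY\|/\|Z\|^2$, where $Z^TY\sim\mathcal N(0,\|K\gamma\|^2I_m)$ and $\|Z\|\prec\sqrt m$. Together with (9), this gives $\Delta_W^{-1}\prec\sqrt{m/D}$. By (11) and (13), $\|M(\phi)\|_{L^4}^2\lesssim\mathbb EM(\phi)^2$. Hence (7) holds with $\tau=0$, and Lemma 5 applies.

It remains to choose $\phi$ in (8). Let $a$ be the first index with $\gamma_a\ne0$. By (12), we can fix $k_0>a$ and then $m_0$ so that $q_a\le1/2$ and $q_k\ge4q_a$ for all $k\ge k_0$. Define
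$$\psi_k=w_kb_k\mathbf 1_{k\ge k_0},\qquad\Theta=\sum_{k\ge k_0}w_kb_k^2,\qquad\phi=\psi-t\delta_a,\qquad t=\frac{\bar M(\psi)}{(1-q_a)Y_a}.$$
Then $\bar M(\phi)=0$. Since $0\le\bar M(\psi)\le\sum_{k\ge k_0}w_kq_kY_k^2$, we have
$$b(\phi)=\Theta-\frac{q_a}{1-q_a}\bar M(\psi)\ge\frac\Theta2,\qquad t^2\lesssim\Theta\sum_kw_k\sigma_k\gamma_k^2 .$$

Now $s_k\gtrsim\sigma_k\kappa^2/m\asymp\sigma_ks_a$, which implies $w_k\sigma_k\lesssim w_a$. Therefore
$$\|\phi\|^2+mD^\beta S(\phi)=\Theta+t^2/w_a\lesssim\Theta .$$
By (8) and (13), $\mathbb ER_E\gtrsim\Theta$.

Finally, for each fixed $k$ with $\gamma_k\ne0$, the quantity (14) is of order $(n+m^2)^{-\beta}$. Some $k\ge k_0$ has $\gamma_k\ne0$, so the terms $k<k_0$ are dominated by $C\Theta$. This proves Theorem 1. ∎

## C Proof of Theorem 2

Here $\mathcal H=H^1_0(0,1)$, with $\|\phi\|=\|\phi'\|_{L^2}$. Write $g$ for the Green's function. It is 1-Lipschitz and affine on each side of $x$, and $g(t)\asymp\min(t,1-t)$.

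For a design $X$, let $I_X$ denote linear interpolation at $X\cup\{0,1\}$. Then
$$Y(\phi)=\int g\phi,\qquad M(\phi)=\int g\,I_X\phi .$$
The *gaps* of $X$ are the components of $(0,1)\setminus X$, and $J(y)$ is the gap containing $y$.

For $y$ in a gap $J$, let $w_J(y)$ be the integral of $g$ against the unit hat function on $J$ with peak at $y$. Let $r_J$ be $\phi$ minus its chord over $J$. Adding the point $y$ to $X$ changes $M(\phi)$ by $w_J(y)r_J(y)$.

We use the Mecke formula and the Poincaré inequality for Poisson processes [15]:
$$\mathbb E\sum_{y\in X}F(y,X\setminus y)=m\!\int\!\mathbb EF(y,X)\,dy,\qquad\operatorname{Var}F(X)\le m\!\int\!\mathbb E\big(F(X\cup y)-F(X)\big)^2dy .$$

### C.1 A local model for the covariance

Put $h=1/m$ and $t_j=jh$. For $1\le j<m$, let $I_j=[t_{j-1},t_{j+1}]$ and $g_j=g(t_j)$. Note that $g_j\gtrsim h$ and that neighboring $g_j$ are comparable.

Let $p_j$ be the best affine approximation of $\phi$ in $L^2(I_j)$, subject to $p_1(0)=0$ and $p_{m-1}(1)=0$. Let $\varepsilon_j$ be its error, and define the quadratic form
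$$S(\phi)=h\sum_jg_j^2\varepsilon_j^2 .$$
Since $\varepsilon_j\lesssim h\|\phi'\|_{L^2(I_j)}$, we have $\|S\|\lesssim m^{-3}$.

Split $X$ into two independent Poisson processes $X_1$ and $X_2$, each of intensity $m/2$.

**A pathwise bound.** There is a positive variable $\Xi=\Xi(X_1)$ with $\mathbb E\Xi\lesssim1$ and the following property. For any $\psi\in\mathcal H$ and any affine functions $\tilde p_j$,
$$\ell(\psi)^2\lesssim\Xi\,h\sum_jg_j^2u_j^2,\qquad u_j=\sup_{I_j}|\psi-\tilde p_j| . \tag{15}$$

To prove this, take a gap $J$ of $X_1$. Put $L_J=1+m|J|$, and write $j\sim J$ if $I_j$ meets $J$. The affine function $\tilde p_j-\tilde p_{j+1}$ is bounded by $u_j+u_{j+1}$ on an interval of length $h$. When $j\sim J$, it is therefore bounded by $CL_J(u_j+u_{j+1})$ on $J$.

It follows that $\psi$ lies within $CL_J\sum_{j\sim J}u_j$ of a single affine function on $\bar J$. As $X\supset X_1$, twice this quantity bounds $|\psi-I_X\psi|$ on $J$. Also, $\sup_Jg\lesssim L_Jg_j$ for $j\sim J$. Hence
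$$|\ell(\psi)|\lesssim h\sum_j\Xi_jg_ju_j,\qquad\Xi_j=m\sum_{J:\,j\sim J}|J|L_J^2 .$$
The total length of the gaps meeting $I_j$ is at most $2h$ plus two exponential variables of mean $2h$. So $\mathbb E\Xi_j^2\lesssim1$, and the Cauchy–Schwarz inequality gives (15) with $\Xi=h\sum_j\Xi_j^2$.

Now take $\psi=\phi$ and $\tilde p_j=p_j$. We have $\|p_j'\|_{L^2(I_j)}\lesssim\|\phi'\|_{L^2(I_j)}$. The Sobolev inequality on subintervals of length $1/D\le h$ then gives
$$u_j^2\lesssim D\varepsilon_j^2+D^{-1}\|\phi'\|_{L^2(I_j)}^2 .$$
By (15) and (4), $\langle\ell,B_D\ell\rangle\lesssim\Xi/(mD)$. Thus
$$T_D\lesssim\frac{\Xi+\Xi'}{mD}, \tag{16}$$
where $\Xi'$ belongs to the independent copy. This proves the first condition in (5).

**A lower bound on the variance.** Given $X_1$, its gaps contribute independently to $\ell(\phi)$. In each gap, compare the outcomes in which $X_2$ has no point and exactly one point. This gives
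$$\operatorname{Var}(\ell(\phi)\mid X_1)\ge\sum_J\frac m2e^{-m|J|}\int_Jw_J^2r_J^2 .$$

Let $\mathcal E_j$ be the event that $I_j\subset\bar J$ for a gap $J$ of $X_1$ with $|J|\le4h$. It has probability at least $c$. On this event, $w_J\gtrsim hg_j$ on $I_j$, and $\int_{I_j}r_J^2\ge\varepsilon_j^2$. The latter also holds for $j=1$ and $j=m-1$, because the chord then vanishes at the boundary. Hence
$$\operatorname{Var}(\ell(\phi)\mid X_1)\gtrsim h\sum_j\mathbf 1_{\mathcal E_j}g_j^2\varepsilon_j^2 .$$

By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\mathbf 1_{\mathcal E_j}}{\Xi+\Xi'}\ge\frac{\mathbb P(\mathcal E_j)^2}{2\,\mathbb E\Xi}\ge c .$$
Apply (16), and condition on $X_1$ and on the independent copy. This gives $\mathbb E[\zeta(\phi)^2/T_D]\gtrsim mD\,S(\phi)$, which is the second condition in (5).

### C.2 The bias and the upper bound

By the Mecke formula, $\bar M(\phi)=\int\bar w\phi$, where $\bar w(y)=m\,\mathbb Ew_{J(y)}(y)$. We may write $J(y)=(y-A,y+A')\cap(0,1)$ for independent exponential variables $A,A'$ of mean $h$.

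Let $d(y)$ be the distance from $y$ to $\{0,x,1\}$. If $\max(A,A')\le d(y)$, then
$$w_{J(y)}(y)=\frac{A+A'}2\,g(y)+\frac{A'^2-A^2}6\,g'(y).$$
The right side has mean $hg(y)$. In all other cases, the two sides differ by at most $C(A+A')^2$. This follows from the Lipschitz bound, together with $g(y)\le A+A'$ when the gap reaches the boundary. Therefore
$$|g(y)-\bar w(y)|\lesssim he^{-md(y)/2}. \tag{17}$$
Integrating, and using $\|\phi\|_\infty\le\|\phi\|$, gives $\|b\|\lesssim m^{-2}$.

We next show that
$$b(\phi)^2\lesssim mS(\phi). \tag{18}$$
Let $\psi\in\mathcal H$ be linear between grid points, with $\psi(t_j)=p_j(t_j)$. Put $\tilde\varepsilon_j=\varepsilon_{j-1}+\varepsilon_j+\varepsilon_{j+1}$, with $\varepsilon_0=\varepsilon_m=0$. Comparing neighboring $p_j$ on their common cell gives
$$\sup_{I_j}|\psi-p_j|\lesssim h^{-1/2}\tilde\varepsilon_j,\qquad\|\phi-\psi\|_{L^2(I_j)}\lesssim\tilde\varepsilon_j .$$
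By (15), $b(\psi)^2\le\mathbb E\ell(\psi)^2\lesssim mS(\phi)$. By (17) and $h\lesssim g_j$,
$$|b(\phi-\psi)|\lesssim\sum_j\sqrt h\,g_j\tilde\varepsilon_j\lesssim\sqrt{mS(\phi)} .$$
This proves (18).

By (4), we now have $\langle b,B_Db\rangle\lesssim\min(m^{-4},D^{-2})$. Lemma 4 gives the upper bound in (3) for every $n$.

### C.3 Verifying the hypotheses of Lemma 5

The Poincaré inequality and $w_J\le|J|$ give
$$\Sigma(\phi)\le m\,\mathbb E\int|J(y)|^2r_{J(y)}(y)^2\,dy. \tag{19}$$
If $J$ has endpoints $y_-$ and $y_+$, then $r_J(y)^2\le2\phi(y)^2+2\phi(y_-)^2+2\phi(y_+)^2$. Applying the Mecke formula to the endpoint terms yields
$$\Sigma(\phi)\lesssim\|\phi\|_{L^2}^2/m .$$

Let $D=n+m$ and $r=\lceil LD/m\rceil$, with the constant $L$ chosen below. Divide each grid cell contained in $[1/4,3/4]$ into $r$ subcells of length $\eta=h/r$. On each subcell $\nu$, let $\psi_\nu$ be one period of a sine, normalized in $L^2$. Let $V$ be the span of these functions, with $|\chi|=\|\chi\|_{L^2}$. Then (6) holds.

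Fix a subspace $W\subset V$ of codimension at most $n+1$. We show that
$$\mathbb P(\Delta_W^2\le cD/m)\le Ce^{-cm}. \tag{20}$$

Group the cells into disjoint consecutive triples. Call a triple *good* if each of its three cells contains exactly one point of $X$. Except with probability $e^{-cm}$, the number $k$ of good triples is at least $c_1m$.

Condition on which triples are good, and on all points other than the middle points $y_1,\dots,y_k$ of the good triples. These middle points are independent and uniform in their cells. The quadrature weight $w_i(y_i)$ of $y_i$ is of order $h$, and it does not depend on the other middle points.

Let $V'$ be spanned by the $\psi_\nu$ in these middle cells. Let $Q$ be the $L^2$-orthogonal projection of $V'$ onto $W\cap V'$. With $L=2/c_1$, we have
$$\operatorname{tr}Q\ge kr-n-1\ge kr/2.$$
Functions in $V'$ vanish at all other points of $X$. So if $\nu_i$ is the subcell containing $y_i$, then
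$$\Delta_W\ge|Q\xi|,\qquad\xi=\sum_iw_i(y_i)\,\psi_{\nu_i}(y_i)\,\psi_{\nu_i}.$$

The variables $\eta\,\psi_{\nu_i}(y_i)^2Q_{\nu_i\nu_i}$ are independent and lie in $[0,2]$. Their sum has mean $\operatorname{tr}Q/r\ge k/2$. By Hoeffding's inequality, the sum is at least $k/4$, except with probability $e^{-ck}$.

Condition further on each $\nu_i$ and on the distance from $y_i$ to its center. The sum just considered is now fixed, and only independent signs $\epsilon_i$ remain random. Since $\psi_{\nu_i}$ is odd about the center,
$$\xi=\xi_0+\sum_i\epsilon_ia_i\psi_{\nu_i},\qquad a_i\asymp h\,|\psi_{\nu_i}(y_i)|,$$
with $\xi_0$ fixed. Thus $|Q\xi|$ is a convex function of the signs, with Lipschitz constant at most $\Lambda=Ch/\sqrt\eta$. Its mean square is at least
$$\sum_ia_i^2Q_{\nu_i\nu_i}\gtrsim k\Lambda^2.$$

Talagrand's inequality [16] states that such a function deviates from its median by more than $t\Lambda$ with probability at most $4e^{-t^2/16}$. In particular, its median and its root mean square differ by $O(\Lambda)$. Hence, except with probability $Ce^{-ck}$,
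$$|Q\xi|^2\gtrsim kh^2/\eta\gtrsim r\gtrsim D/m .$$
This proves (20). After decreasing $c$, it gives (7) with $\tau^2=cD/m$ whenever $n\le e^{cm}$.

### C.4 The lower bound

For fixed $\phi\in C_c^\infty(0,1)$, Taylor's formula on each gap gives
$$\ell(\phi)=-\frac1{12}\int|J(y)|^2g(y)\phi''(y)\,dy+O\Big(\int|J(y)|^3dy\Big).$$
The quantity $m^2\mathbb E|J(y)|^2$ is bounded and tends to $6$. Hence
$$m^2b(\phi)\longrightarrow-\frac12\int g\phi''=\frac{\phi(x)}2 .$$
Moreover, $|r_J|\lesssim|J|^2$, so (19) gives $\Sigma(\phi)\lesssim m^{-5}$.

Fix $\phi_1,\phi_2\in C_c^\infty(0,1)$ with $\phi_1(x)=1$, $\phi_2(x)=0$ and $Y(\phi_2)\ne0$. Put
$$\phi=\phi_1-\frac{\bar M(\phi_1)}{\bar M(\phi_2)}\,\phi_2 .$$
The ratio is bounded for large $m$. Therefore
$$\bar M(\phi)=0,\qquad\|\phi\|\lesssim1,\qquad b(\phi)\asymp m^{-2},\qquad\Sigma(\phi)\lesssim m^{-5}.$$
By (8),
$$\mathbb ER_E\gtrsim\frac{m^{-4}}{1+D^2m^{-4}}\asymp\frac1{(n+m^2)^2}.$$
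Lemma 5 also gives $\mathbb ER_E\gtrsim\rho$. This proves Theorem 2. ∎

## D Proof of Proposition 3

The first statement follows from the last assertion of Lemma 4 and the lower bounds of the two theorems.

For the second, let $\alpha$ be any convex weights. By (1),
$$\|Y\|\,\Big\|\sum_i\alpha_i\ell_i\Big\|\ge\sum_i\alpha_i\|\ell_i\|^2\ge\min_i\|\ell_i\|^2 .$$
By a union bound, it suffices to show that $\|\ell\|^2\gtrsim m^{-\beta}$ except with probability $Ce^{-cm}$.

*Test functions.* We have $\ell=K^{1/2}(\gamma-G\theta)$. Fix an index $a$ with $\gamma_a\ne0$. Except with probability $Ce^{-cm}$, two properties hold:

- Row $a$ of $G$ has norm at most $2\sqrt m$.
- The first $2m+1$ rows of $G$, after projecting out the corresponding part of $\gamma$, have smallest singular value at least $c\sqrt m$. This follows from (9).

If $|(G\theta)_a|\le|\gamma_a|/2$, then $\|\ell\|\gtrsim1$. Otherwise $\|\theta\|\gtrsim m^{-1/2}$, and so $\|\ell\|^2\gtrsim\sigma_{2m+1}\,m\|\theta\|^2\gtrsim m^{-\beta}$.

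*Collocation.* Except with probability $e^{-cm}$, the design has at most $2m$ points. Divide $[1/4,3/4]$ into $4m$ equal intervals. At least $2m$ of them have no design point in their interior. Let $\phi$ be the sum of the unit hat functions on these intervals. Then $I_X\phi=0$, so $\ell(\phi)=\int g\phi\gtrsim1$, while $\|\phi\|\lesssim m$. Hence $\|\ell\|^2\gtrsim m^{-2}$. ∎
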